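\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Me}{\mathrm{Me}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\pl}{\mathbf{p}_\lambda}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Minimax robust estimation of a mean count by jittered quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The median of jittered Poisson counts, shifted by $1/3$, is a robust estimator of their mean. This shift is tied to the Poisson model. We determine what can be achieved when the model is unknown. Only independent counts are observed. Their variance lies in $[\sigma^2/2,\sigma^2]$, their higher cumulants satisfy a Statulevi\v{c}ius bound of order $\sigma^2$, and a proportion $\eps$ of them are outliers. As $\sigma\to\infty$ and $\eps\to0$, the minimax bias is equivalent to $c_k\eps\sigma$ when $\sigma^{-2k-1}\ll\eps\ll\sigma^{-2k+1}$, where $\sqrt{\pi/2}=c_0<c_1<\cdots$. It is attained by a combination of $2k+1$ jittered quantiles with alternating weights. When $L=\log(1/\eps)$ satisfies $\log\sigma\ll L\ll\sigma^2$, the minimax bias is equivalent to $2\eps\sigma\sqrt{L/\log(\sigma^2/L)}$. We also find the exact asymptotic minimax accuracy for $n$ observations when $\eps+n^{-1/2}$ lies in one of the polynomial ranges. All lower bounds already hold for compound Poisson counts.
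\end{abstract}

\section{Introduction and position of the problem}

A simple way to protect an estimate of a mean count against outliers is to take a median. Let $N_\lambda$ be a Poisson variable with parameter $\lambda$, and let $U$ be an independent uniform variable on $(0,1)$. The median of $N_\lambda$ oscillates between $\lambda-\log2$ and $\lambda+1/3$, see~\cite{choi}. Coeurjolly and Rousseau-Tr\'epanier~\cite{crt} proved that jittering removes this oscillation:
\begin{equation}\label{eq:crt}
\Me_{N_\lambda+U}=\lambda+\tfrac13+O(1/\lambda).
\end{equation}
They therefore estimate $\lambda$ by the median of the jittered sample minus $1/3$. Similar corrections are known for the negative binomial~\cite{ouimet} and Skellam~\cite{do} distributions. In one-parameter families on the integers with a monotone score, matching jittered medians gives the smallest gross-error sensitivity~\cite{my}.

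Each of these corrections requires the model to be known, because the gap between mean and median is governed by the third cumulant~\cite{hall}. Yet the application behind~\eqref{eq:crt} is the model-free estimation of the intensity of a point process from its counts in large cells~\cite{c17,bc}. Such counts are nearly Gaussian, but their cumulants are unknown, and any estimate of them is itself exposed to the outliers. We ask what should replace the jittered median in this situation, and how much it costs not to know the model.

We need some notation. Let $\kappa_j$ be the cumulants of a distribution $P$ on $\R$ with all moments finite, and let $\mu(P)=\kappa_1$. Fix $K\ge1$ and let $\cP_\sigma$ be the set of distributions such that
\begin{equation}\label{eq:class}
\sigma^2/2\le\kappa_2\le\sigma^2,\qquad |\kappa_j|\le j!\,K^{j-2}\sigma^2\quad(j\ge3).
\end{equation}
This is the classical condition of Statulevi\v{c}ius~\cite{ss}. It implies that the characteristic function equals $\exp\{\sum_j\kappa_j(\ii t)^j/j!\}$ for $|t|<1/K$. For a suitable $K$, it covers Poisson and Skellam counts, and counts of Poisson cluster processes whose cluster size has an exponential moment. It also covers sums of independent uniformly bounded variables, and hence counts of determinantal processes with a Hermitian kernel~\cite{hkpv}. Let $\cC_\sigma$ be the set of compound Poisson distributions on $\N=\{0,1,\dots\}$ which belong to $\cP_\sigma$. Throughout, the model is any set $\cM_\sigma$ with
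\[
\cC_\sigma\subset\cM_\sigma\subset\cP_\sigma .
\]

We observe independent variables $Y_1,\dots,Y_n$ with a common distribution $F$ in the neighbourhood $\cV_\eps(P)=\{(1-\eps)P+\eps H\}$, where $P\in\cM_\sigma$ and the distribution $H$ is arbitrary. Following Huber~\cite{h64}, the minimax bias is
\[
\cB(\sigma,\eps)=\inf_T\ \sup_{P\in\cM_\sigma}\ \sup_{F\in\cV_\eps(P)}|T(F)-\mu(P)|,
\]
where $T$ ranges over all functionals. For finite samples we use the criterion of~\cite{h68}. Fix $\alpha\in(0,1/2)$. The minimax accuracy $\cR(\sigma,\eps,n)$ is the infimum of those $r$ for which some, possibly randomized, estimator $\hat\mu$ satisfies
\begin{equation}\label{eq:acc}
\P(\hat\mu>\mu(P)+r)\le\alpha\quad\text{and}\quad\P(\hat\mu<\mu(P)-r)\le\alpha
\end{equation}
for all $P\in\cM_\sigma$ and $F\in\cV_\eps(P)$.

Two benchmarks are known for small $\eps$. For Gaussian data the minimax bias is equivalent to $\sqrt{\pi/2}\,\eps\sigma$, and the median attains it~\cite{h64}. For an unknown sub-Gaussian distribution it has order $\eps\sigma\sqrt{\log(1/\eps)}$, see~\cite{lm}. For nearly Gaussian data, the Berry--Esseen analysis of the median~\cite{minsker,yin} gives a bias $O(\eps\sigma+1)$, which leaves open what happens when $\eps\ll1/\sigma$.

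We show that there are infinitely many regimes between the two benchmarks. The limit of $\cB/(\eps\sigma)$ is a step function of $\log(1/\eps)/\log\sigma$, with a jump at every odd integer. The median is optimal on the first step. At each jump one more odd cumulant becomes a nuisance parameter, and our optimal estimator gains two quantiles. We also find the sharp constant beyond all polynomial ranges, as long as $\log(1/\eps)\ll\sigma^2$. We do not determine the constant at the jumps themselves, where $\eps\asymp\sigma^{-2k-1}$. The lower bounds concern estimators which use the counts only, and not the positions of the points within the cells.

Several ingredients are classical. Approximating a mean by a few quantiles goes back at least to Pearson and Tukey~\cite{pt}, and quantile expansions to Cornish and Fisher~\cite{cf}. The reduction of the minimax bias to two-point problems is used in~\cite{h64,hs}. Optimizing a bounded influence function under linear constraints belongs to the Hampel--Rieder theory for a fixed parametric model~\cite{rieder}. In our setting the effective number of nuisance parameters is not given in advance, and is determined by $\eps$, $n$ and $\sigma$.

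Section~\ref{sec:result} states and proves the main results. Section~\ref{sec:appl} makes the first estimators explicit and gives an application to block means. Four technical lemmas are proved in the Appendix.

\section{Main results}\label{sec:result}

Let $Z$ be a standard Gaussian variable with density $\varphi$ and distribution function $\Phi$, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. For a function $f$, we write $\|f\|_p$ for the $L^p$ norm of $f(Z)$. Let $\cH_k$ be the space of odd polynomials of degree at most $2k+1$. Let $\Psi_k$ be the set of bounded odd functions $\psi$ such that
\begin{equation}\label{eq:Psi}
\E[\psi(Z)h(Z)]=\E[Zh(Z)]\quad\text{for all }h\in\cH_k.
\end{equation}
By parity, \eqref{eq:Psi} then holds for every polynomial of degree at most $2k+2$. For $a,b\ge0$, define
\begin{equation}\label{eq:ck}
c_k=\max_{h\in\cH_k\setminus\{0\}}\frac{\E[Zh(Z)]}{\E|h(Z)|},\qquad
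\rho_k(a,b)=\inf_{\psi\in\Psi_k}\big(a\|\psi\|_2+b\|\psi\|_\infty\big).
\end{equation}
Let $h_k$ be a maximizer in~\eqref{eq:ck} and set $\psi_k=c_k\sgn h_k$. Lemma~\ref{lem:const} shows that $\psi_k$ belongs to $\Psi_k$ and has exactly $2k+1$ jumps. It also shows that $c_k$ is strictly increasing and that $c_k\sim2\sqrt k$. The first values are $c_0=\sqrt{\pi/2}\approx1.253$ and $c_1\approx1.946$.

We now define the estimators. Choose any $\tau$ with $\log\sigma\le\tau=o(\sigma)$, and add independent $N(0,\tau^2)$ variables to the observations. Let $\hat q(p)$ be the order statistic of rank $\lceil np\rceil$ of this jittered sample. For a step function $\psi\in\Psi_k$ with jumps $d_1,\dots,d_m$ at $x_1<\dots<x_m$, set
\begin{equation}\label{eq:est}
\hat\mu_\psi=\sum_{i=1}^m w_i\,\hat q\big(\Phi(x_i)\big),\qquad w_i=d_i\,\varphi(x_i).
\end{equation}
For $\psi=\psi_k$, this is a combination of $2k+1$ quantiles whose weights alternate in sign. In what follows $k$, $K$ and $\alpha$ are fixed, and $u\ll v$ means $u/v\to0$.

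\begin{theorem}\label{thm:bias}
Let $\sigma\to\infty$ and $\eps\to0$, and set $L=\log(1/\eps)$.

(i) If $\sigma^{-2k-1}\ll\eps\ll\sigma^{-2k+1}$ for an integer $k\ge0$, then
\[
\cB(\sigma,\eps)\sim c_k\,\eps\sigma .
\]
If in addition $\eps\sqrt n\to\infty$, then $|\hat\mu_{\psi_k}-\mu(P)|\le(c_k+o_{\P}(1))\,\eps\sigma$, uniformly in $P\in\cP_\sigma$ and $F\in\cV_\eps(P)$.

(ii) If $\log\sigma\ll L\ll\sigma^2$, then
\[
\cB(\sigma,\eps)\sim2\,\eps\sigma\sqrt{\frac{L}{\log(\sigma^2/L)}}\,.
\]
\end{theorem}

The second theorem includes the sampling error. It makes no assumption on the size of $\eps\sqrt n$.

\begin{theorem}\label{thm:risk}
Let $\sigma\to\infty$ and $\delta=\eps+n^{-1/2}\to0$. If $\sigma^{-2k-1}\ll\delta\ll\sigma^{-2k+1}$ for an integer $k\ge0$, then
\[
\cR(\sigma,\eps,n)\sim\sigma\,\rho_k\Big(\frac{z_\alpha}{\sqrt n},\,\eps\Big).
\]
The same holds when only estimators of the form~\eqref{eq:est} are allowed.
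\end{theorem}

Theorems~\ref{thm:bias}(i) and~\ref{thm:risk} follow from the next two propositions, in which $\sigma\to\infty$ and $\delta\to0$.

\begin{proposition}\label{prop:up}
Let $\psi\in\Psi_k$ be a step function and assume that $\delta\gg\sigma^{-2k-1}$. Set $s^2=\kappa_2+\tau^2$. Then, uniformly in $P\in\cP_\sigma$ and $F\in\cV_\eps(P)$,
\[
\Big|\frac{\hat\mu_\psi-\mu(P)}{s}-W_n\Big|\le\eps\|\psi\|_\infty+o_{\P}(\delta).
\]
Here the distribution of $W_n$ depends only on $n$ and $\psi$, and $\sqrt n\,W_n\to N(0,\|\psi\|_2^2)$.
\end{proposition}

\begin{proof}
Let $Q$ be a polynomial of degree at most $2k+1$. Integration by parts and~\eqref{eq:Psi} give
\begin{equation}\label{eq:quad}
\sum_iw_iQ(x_i)=\E\big[\psi(Z)\{ZQ(Z)-Q'(Z)\}\big]=\E\big[Z\{ZQ(Z)-Q'(Z)\}\big]=\E Q(Z).
\end{equation}
In particular $\sum_iw_i=1$. Hence $(\hat\mu_\psi-\mu(P))/s=\sum_iw_i\xi_i$, where $p_i=\Phi(x_i)$ and $\xi_i=(\hat q(p_i)-\mu(P))/s$.

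The jittered observations, centred by $\mu(P)$ and divided by $s$, have a continuous distribution function $(1-\eps)G+\eps\widetilde H$, with $G$ as in Lemma~\ref{lem:cf}. Therefore $U_i=(1-\eps)G(\xi_i)+\eps\widetilde H(\xi_i)$ is the order statistic of rank $\lceil np_i\rceil$ of a uniform sample. Moreover,
\[
G(\xi_i)-p_i=\frac{U_i-p_i+\eps\{p_i-\widetilde H(\xi_i)\}}{1-\eps}=O_{\P}(\delta).
\]
Apply Lemma~\ref{lem:cf} with $r=2k$ at the point $\Phi^{-1}(G(\xi_i))$. Its polynomial $Q$ satisfies $Q'=1+O(1/\sigma)$ on compact sets, and its remainder is $o(\delta)$. Thus
\[
\xi_i=Q(x_i)+\frac{U_i-p_i+\eps\{p_i-\widetilde H(\xi_i)\}}{\varphi(x_i)}+o_{\P}(\delta).
\]
Set $W_n=\sum_id_i(U_i-p_i)$. Since $\E Q(Z)=0$, \eqref{eq:quad} yields
\[
\sum_iw_i\xi_i=W_n+\eps\int\sum_id_i\big(p_i-\mathbf 1_{\{y\le\xi_i\}}\big)\,\widetilde H(\dd y)+o_{\P}(\delta).
\]
As $\E\psi(Z)=0$, we have $\psi(x)=\sum_id_i(p_i-\mathbf 1_{\{x\le x_i\}})$ away from the jumps. The $\xi_i$ are nondecreasing in $i$, so the integrand only takes values that $\psi$ takes between its jumps. The integral is thus at most $\|\psi\|_\infty$ in absolute value. Finally, $(\sqrt n(U_i-p_i))_i$ converges to a centred Gaussian vector with the covariance matrix of $(\mathbf 1_{\{Z\le x_i\}})_i$. This gives the limit of $\sqrt n\,W_n$.
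\end{proof}

Let $\|\cdot\|$ denote the total variation norm, normalized so that probability measures have norm one. The sets $\cV_\eps(P_0)$ and $\cV_\eps(P_1)$ intersect if and only if $(1-\eps)\max(P_0,P_1)$ has mass at most one. The best functional maps $F$ to the midpoint of the range of means compatible with $F$. Therefore
\begin{equation}\label{eq:mod}
\cB(\sigma,\eps)=\frac12\sup\Big\{|\mu(P_1)-\mu(P_0)|:\ P_0,P_1\in\cM_\sigma,\ \|P_1-P_0\|\le\frac{2\eps}{1-\eps}\Big\}.
\end{equation}
Since $\alpha<1/2$, applying~\eqref{eq:acc} to a common element of two neighbourhoods shows that $\cB(\sigma,\eps)\le\cR(\sigma,\eps,n)$ for every $n$.

\begin{proposition}\label{prop:low}
If $\delta\ll\sigma^{-2k+1}$, then $\cR(\sigma,\eps,n)\ge(1-o(1))\,\sigma\rho_k(z_\alpha/\sqrt n,\eps)$. If $\eps\ll\sigma^{-2k+1}$, then $\cB(\sigma,\eps)\ge(1-o(1))\,c_k\eps\sigma$.
\end{proposition}

\begin{proof}
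By passing to subsequences, we may assume that $(z_\alpha/\sqrt n,\eps)/\delta$ converges to some $(a,b)\ne(0,0)$. Fix $\eta\in(0,1/2)$. Let $\lambda=(1-\eta)\sigma^2$ and let $\pl$ be the distribution of $N=N_\lambda$. Take $h=f+g$ as in Lemma~\ref{lem:const}(iii). For $v\in\{f,g,h\}$ and $j\in\N$, set
\[
\tilde v(j)=2(1-\eta)\,\delta\,\Big\{v\Big(\frac{j-\lambda}{\sqrt\lambda}\Big)-\E\,v\Big(\frac{N-\lambda}{\sqrt\lambda}\Big)\Big\}.
\]
Note that $f=0$ if $a=0$, and $g=0$ if $b=0$. The variable $(N-\lambda)/\sqrt\lambda$ converges to $Z$ in distribution, with all its moments. Hence, eventually,
\begin{equation}\label{eq:sizes}
\E|\tilde g(N)|\le2\eps,\qquad n\,\E\tilde f(N)^2\le(2-\eta)^2z_\alpha^2,\qquad\E|\tilde f(N)|^3=O(n^{-3/2}).
\end{equation}

The polynomial $\tilde h$ has degree at most $D=2k+1$, and $\sigma^D\E|\tilde h(N)|=O(\delta\sigma^{2k+1})=o(\sigma^2)$. Lemma~\ref{lem:path} thus provides distributions $P_u=\pl*M_u\in\cC_\sigma$, $0\le u\le1$, with $\partial_uP_u=(\tilde h\pl)*M_u$. Their means satisfy
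\begin{equation}\label{eq:gap}
\frac{\mu(P_1)-\mu(P_0)}2=\frac{\E[N\tilde h(N)]}2\ge\big\{(1-\eta)^{5/2}-o(1)\big\}\,\sigma\delta\,\rho_k(a,b).
\end{equation}

We use the outliers to cancel the contribution of $\tilde g$. Its positive and negative parts have a common expectation $\bar\eps=\E\tilde g^{\pm}(N)\le\eps$. With $\Delta_0$ the unit mass at $0$, define
\[
F_u=(1-\eps)\Big\{P_u+\int_u^1(\tilde g^+\pl)*M_t\,\dd t+\int_0^u(\tilde g^-\pl)*M_t\,\dd t\Big\}+\{\eps-(1-\eps)\bar\eps\}\Delta_0 .
\]
This is a probability measure which dominates $(1-\eps)P_u$, so $F_u\in\cV_\eps(P_u)$. Moreover $\partial_uF_u=(1-\eps)(\tilde f\pl)*M_u$. The score $S_u=\partial_uF_u/F_u$ is centred under $F_u$. For $p=2,3$, Jensen's inequality gives
\[
\sum_{y\in\N}|S_u(y)|^pF_u(y)\le\sum_{y\in\N}\frac{|(\tilde f\pl)*M_u(y)|^p}{\{\pl*M_u(y)\}^{p-1}}\le\E|\tilde f(N)|^p .
\]

Let $Y_1,\dots,Y_n$ have distribution $F_u$. By~\eqref{eq:sizes}, the sum $\Sigma_u=\sum_iS_u(Y_i)$ has standard deviation $v_u\le(2-\eta)z_\alpha$. The mean central limit theorem~\cite{goldstein} bounds the Wasserstein distance of order one between $\Sigma_u$ and $v_uZ$ by $n\E|S_u(Y_1)|^3/v_u^2$. This distance is also at most $2v_u$. By~\eqref{eq:sizes}, it therefore tends to zero uniformly in $u$.

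Let $A$ be any event, possibly involving a randomization, and let $\beta(u)$ be its probability. Among events of probability $\beta$, the largest value of $\E[\mathbf 1_AZ]$ is $\varphi(\Phi^{-1}(\beta))$. Coupling $\Sigma_u$ with $v_uZ$, we get, uniformly in $u$ and $A$,
\begin{equation}\label{eq:power}
\beta'(u)=\E[\mathbf 1_A\Sigma_u]\le(2-\eta)\,z_\alpha\,\varphi\big(\Phi^{-1}(\beta(u))\big)+o(1).
\end{equation}
Suppose that~\eqref{eq:acc} holds with $2r<\mu(P_1)-\mu(P_0)$, and take $A=\{\hat\mu>\mu(P_0)+r\}$. Then $\beta(0)\le\alpha$ and $\beta(1)\ge1-\alpha$. So there is a subinterval of $[0,1]$ on which $\beta$ stays in $[\alpha,1-\alpha]$ and $\Phi^{-1}(\beta)$ increases by $2z_\alpha$. For large $\sigma$ this contradicts~\eqref{eq:power}. Hence $\cR$ is at least the left-hand side of~\eqref{eq:gap}. The first claim follows because $\eta$ is arbitrary and $\rho_k$ is homogeneous and continuous.

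For the second claim, run the same construction with $\delta$ replaced by $\eps$ and $(a,b)=(0,1)$. Then $f=0$, so $F_0=F_1$. We conclude from~\eqref{eq:gap} and $\rho_k(0,1)=c_k$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:risk} and~\ref{thm:bias}(i)]
Proposition~\ref{prop:low} gives the lower bounds. Fix a step function $\psi\in\Psi_k$ and $\eta>0$. Since $s\le(1+o(1))\sigma$, Proposition~\ref{prop:up} shows that $\hat\mu_\psi$ eventually satisfies~\eqref{eq:acc} with
\[
r=(1+\eta)\,\sigma\big(z_\alpha\|\psi\|_2/\sqrt n+\eps\|\psi\|_\infty\big).
\]
Along a subsequence where $(z_\alpha/\sqrt n,\eps)/\delta\to(a,b)$, Lemma~\ref{lem:const}(ii) allows us to choose $\psi$ nearly optimal for $\rho_k(a,b)$. This proves Theorem~\ref{thm:risk}. Now take $\psi=\psi_k$ and $\eps\sqrt n\to\infty$. Proposition~\ref{prop:up} gives the statement on $\hat\mu_{\psi_k}$, and we obtain $\cB\le\cR\le(c_k+o(1))\eps\sigma$.
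\end{proof}

The same bounds show that, at a jump $\eps\asymp\sigma^{-2k-1}$, all limit points of $\cB/(\eps\sigma)$ lie in $[c_k,c_{k+1}]$.

\begin{proof}[Proof of Theorem~\ref{thm:bias}(ii)]
Let $\ell=\log(\sigma^2/L)$ and $D_0=2L/\ell$. Then $\ell\to\infty$, $D_0\to\infty$ and $D_0=o(L)$. We have to prove that $\cB\sim\eps\sigma\sqrt{2D_0}$. If $D\sim\theta D_0$, where $\theta>0$ is fixed, then $L/D\asymp\ell$. Hence, for every constant $C>0$,
\begin{equation}\label{eq:D}
D\log\frac{C\sigma}{\sqrt D}=\frac D2\,\{\ell+O(\log\ell)\}=(\theta+o(1))L .
\end{equation}
Fix $\eta\in(0,1/2)$.

\emph{Lower bound.} Let $\lambda=(1-\eta)\sigma^2$ and $N=N_\lambda$. The orthonormal (Charlier) polynomials $e_j$ of $N$ satisfy
\[
x\,e_j(x)=\sqrt{\lambda(j+1)}\,e_{j+1}(x)+(\lambda+j)\,e_j(x)+\sqrt{\lambda j}\,e_{j-1}(x).
\]
Let $r=\lfloor(1-\eta)D_0/2\rfloor$ and $m=\lfloor\sqrt r\rfloor$, and set
\begin{equation}\label{eq:qpm}
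q_\pm=\frac1{\sqrt m}\sum_{j=r-m+1}^r(\pm1)^je_j .
\end{equation}
Put $h=\eps(q_+^2-q_-^2)$. Since $\E q_\pm(N)^2=1$, we have $\E h(N)=0$ and $\E|h(N)|\le2\eps$. The diagonal terms of the recurrence cancel in $\E[Nh(N)]$, which leaves
\[
\E[Nh(N)]=\frac{4\eps}m\sum_{j=r-m+2}^r\sqrt{\lambda j}\sim4\eps\sqrt{\lambda r}.
\]
By~\eqref{eq:D} with $\theta=1-\eta$, Lemma~\ref{lem:path} applies with $D=2r$ for large $\sigma$. The resulting distributions satisfy $\|P_1-P_0\|\le\E|h(N)|\le2\eps$. So~\eqref{eq:mod} gives $\cB\ge(1-\eta-o(1))\,\eps\sigma\sqrt{2D_0}$.

\emph{Upper bound.} Let $P_0,P_1$ be as in~\eqref{eq:mod}. All estimates below are uniform in this pair. Let $D=\lceil(1+\eta)D_0\rceil$ and $A=\sqrt{2D}=o(\sigma)$. For $t\in[-A,A]$ and $l=0,1$, let
\[
\Lambda_l(t)=\sum_{j\ge1}\kappa_j(P_l)\frac{(\ii t/\sigma)^j}{j!},
\]
so that $e^{\Lambda_l(t)}$ is the characteristic function of $P_l$ at $t/\sigma$. By~\eqref{eq:class}, the terms with $j\ge3$ contribute $o(t^2)$. Hence $|e^{\Lambda_0(t)}|\ge e^{-(1+\eta)t^2/2}$ for large $\sigma$, and
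\[
|e^{\Lambda_1(t)-\Lambda_0(t)}-1|\le(2+o(1))\,\eps\,e^{(1+\eta)t^2/2}.
\]
The right-hand side tends to zero uniformly on $[-A,A]$, because $D=o(L)$. The function $\Lambda_1-\Lambda_0$ is continuous and vanishes at $0$, so its modulus satisfies the same bound.

Let $p$ be the Taylor polynomial of degree $D$ of $\Lambda_1-\Lambda_0$. By~\eqref{eq:class}, the remainder is at most $2\sigma^2(KA/\sigma)^D$. This is $o(\eps)$, by~\eqref{eq:D} and $\log\sigma=o(L)$. Therefore $|p(t)|\le(2+o(1))\eps e^{(1+\eta)t^2/2}$ on $[-A,A]$. Lemma~\ref{lem:bern}, applied to a multiple of $p(t/\sqrt{1+\eta})$, gives
\[
|\mu(P_1)-\mu(P_0)|=\sigma|p'(0)|\le(2+o(1))(1+\eta)\,\eps\sigma\sqrt{2D_0}.
\]
We conclude by~\eqref{eq:mod}, since $\eta$ is arbitrary.
\end{proof}

\section{Statistical applications}\label{sec:appl}

\subsection{Performance of the jittered median}

Suppose that $\eps\to0$, $\eps\sigma\to\infty$ and $\eps\sqrt n\to\infty$. Under~\eqref{eq:class}, the standardized distribution function of $P$ is uniformly within $O(1/\sigma)$ of $\Phi$, see~\cite{ss}. The sample median is then within $(\sqrt{\pi/2}+o_{\P}(1))\eps\sigma$ of $\mu(P)$. A uniform jitter and a shift by $1/3$ move it by at most one. So the estimator of~\cite{crt} is asymptotically minimax in this range, even for counts which are not Poisson.

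On the other steps it does not have the optimal order. Consider points arriving in pairs, that is $Y=2N_\lambda$, and take $\lambda=j+1/2$ with $j\in\N$. This distribution belongs to $\cC_\sigma$ when $\sigma^2/2\le4\lambda\le\sigma^2$. For $t\in[0,1]$, we have $\P(Y+U\le2j+t)=\P(N_\lambda+U\le j+t)$. By~\eqref{eq:crt},
\[
\Me_{Y+U}-\tfrac13-\E Y\to-\tfrac12 .
\]
In contrast, the minimax bias tends to zero on every step $k\ge1$.

\subsection{A three-quantile estimator}

For $k=1$, the jumps of $\psi_1$ are located at $0$ and $\pm x$ for some $x>0$. Applying~\eqref{eq:quad} to $Q(z)=1$ and $Q(z)=z^2$ gives
\[
\hat\mu_{\psi_1}=\frac{\hat q(\Phi(-x))+\hat q(\Phi(x))}{2x^2}-\Big(\frac1{x^2}-1\Big)\hat q(1/2).
\]
The three jumps have size $2c_1$ and alternate in sign. Hence $2(1-x^2)e^{-x^2/2}=1$ and $c_1=\sqrt{\pi/2}\,(x^{-2}-1)$. Numerically $x\approx0.6259$, and
\[
\hat\mu_{\psi_1}\approx1.276\,\{\hat q(0.266)+\hat q(0.734)\}-1.552\,\hat q(0.5).
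\]
This estimator has asymptotically minimax bias for $\sigma^{-3}\ll\eps\ll\sigma^{-1}$. It needs no estimate of the skewness, and it gives the median a negative weight. Like the median, it can be computed in linear time by selection.

Proposition~\ref{prop:up} shows that its stochastic term has asymptotic variance $c_1^2\kappa_2/n\approx3.79\,\kappa_2/n$. It is thus intended for large datasets, where bias dominates. When $\eps\sqrt n$ is moderate, Theorem~\ref{thm:risk} gives the best compromise between bias and variance.

\subsection{Aggregation of block means}

Consider blocks of $m$ independent variables with a common distribution in $\cP_1$. Suppose that only the block means are reported and that a proportion $\eps$ of them are corrupted. This is the setting in which a median of means is commonly used~\cite{minsker,yin}.

Cumulants are additive, so the distribution of a block sum belongs to $\cP_{\sqrt m}$. Conversely, by infinite divisibility, every element of $\cC_{\sqrt m}$ is the distribution of such a sum. Our theorems therefore apply with $\sigma=\sqrt m$. As $m\to\infty$ and $\eps\to0$, the minimax bias for the mean of one variable is equivalent to
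\[
\frac{c_k\,\eps}{\sqrt m}\quad\text{if }m^{-k-1/2}\ll\eps\ll m^{-k+1/2},
\]
and to
\[
\frac{2\eps}{\sqrt m}\sqrt{\frac L{\log(m/L)}}\quad\text{if }\log m\ll L\ll m .
\]
In particular, no rule based on the block means alone achieves the Gaussian order $\eps/\sqrt m$ over this class uniformly in $m$ and small $\eps$.

\appendix

\section{Technical lemmas}

The first lemma is a Cornish--Fisher expansion. Its form is classical~\cite{cf}. We prove it because we need uniformity over $\cP_\sigma$, which includes lattice distributions, as well as the bound on the degree.

\begin{lemma}\label{lem:cf}
Let $Y\sim P\in\cP_\sigma$ be independent of $Z$. Let $\log\sigma\le\tau=o(\sigma)$ and $s^2=\kappa_2+\tau^2$, and let $G$ be the distribution function of $(Y+\tau Z-\mu(P))/s$. For each integer $r\ge0$, there is a polynomial $Q$ of degree at most $r+1$ such that $\E Q(Z)=0$, the coefficients of $Q(z)-z$ are $O(1/\sigma)$, and
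\[
G^{-1}(\Phi(z))=Q(z)+O(\sigma^{-r-1}).
\]
These estimates are uniform in $P\in\cP_\sigma$ and in $z$ in a compact set, as $\sigma\to\infty$.
\end{lemma}

\begin{proof}
Let $a_j=\kappa_j/(j!\,s^2)$, so that $|a_j|\le2K^{j-2}$ for $j\ge3$. For $|t|<s/K$, the characteristic function of $G$ is the value at $\omega=1/s$ of
\[
\chi(t,\omega)=\exp\Big\{-\frac{t^2}2+\sum_{j\ge3}a_j\omega^{j-2}(\ii t)^j\Big\}.
\]
For complex $\omega$ with $|\omega t|\le1/(10K)$, we have $|\chi(t,\omega)|\le e^{-t^2/4}$. Let $|t|\le s/(20K)$. By Cauchy's estimates, $\chi(t,1/s)$ differs from its Taylor polynomial of order $r$ in $\omega$ by at most $2(10K|t|/s)^{r+1}e^{-t^2/4}$.

For $|t|>s/(20K)$, the characteristic function of $G$ is bounded by $e^{-\tau^2t^2/(2s^2)}$. Since $\tau\ge\log\sigma$, its integral over this range against $\dd t/|t|$ is smaller than any power of $1/\sigma$. The same is true of the Taylor polynomial, which is $e^{-t^2/2}$ times a polynomial in $t$ with bounded coefficients. Fourier inversion gives $\sup|G-G_r|=O(\sigma^{-r-1})$. Here $G_r$ is the truncation at order $r$, evaluated at $u=1$ and $\omega=1/s$, of the formal power series in $\omega$
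\[
\Gamma_u=\exp\Big\{u\sum_{j\ge3}a_j\omega^{j-2}(-\partial)^j\Big\}\Phi .
\]

Each derivative of $\Phi$ is $\varphi$ times a polynomial. So the equation $\Gamma_u(Q_u(z))=\Phi(z)$ has a unique formal solution
\[
Q_u(z)=z+\sum_{i\ge1}\omega^iq_i(u,z).
\]
Each $q_i$ is a polynomial in $u,z,a_3,\dots,a_{i+2}$, and $q_i(0,z)=0$. We claim that $q_i$ has degree at most $i+1$ in $z$ and that $\E q_i(u,Z)=0$.

Primes denote derivatives in the space variable. Define $\mathcal Df=(zf-f')/Q_u'$. We have $\Gamma_u'(Q_u)=\varphi/Q_u'$. The chain rule then gives $((-\partial)^{j-1}\Gamma_u')(Q_u)=\varphi\,\mathcal D^{j-1}(1/Q_u')$. Differentiating $\Gamma_u(Q_u)=\Phi$ in $u$, we obtain
\begin{equation}\label{eq:flow}
\partial_uQ_u=\sum_{j\ge3}a_j\,\omega^{j-2}\,(z-\partial_z)\,\mathcal D^{j-2}(1/Q_u').
\end{equation}
Since $\E[Zf(Z)-f'(Z)]=0$ for every polynomial $f$, we get $\E q_i(u,Z)=0$.

Assume that $\deg q_l\le l+1$ for all $l<i$. For such $l$, the coefficient of $\omega^l$ in $1/Q_u'$ has degree at most $l$. Hence the coefficient of $\omega^l$ in $(z-\partial_z)\mathcal D^{j-2}(1/Q_u')$ has degree at most $l+j-1$. The coefficient of $\omega^i$ in~\eqref{eq:flow} involves only $l=i-j+2<i$. Therefore $\deg q_i\le i+1$, and the claim follows by induction.

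Set $Q(z)=z+\sum_{i=1}^rs^{-i}q_i(1,z)$. Taylor's formula gives $G_r(Q(z))=\Phi(z)+O(\sigma^{-r-1})$ on compact sets. On such sets, $G_r'$ is bounded away from zero for large $\sigma$. The lemma follows, because $G$ is increasing and $\sup|G-G_r|=O(\sigma^{-r-1})$.
\end{proof}

The next lemma realizes small polynomial perturbations of a Poisson distribution inside the compound Poisson family.

\begin{lemma}\label{lem:path}
Let $0<\eta<1/2$ and $\lambda=(1-\eta)\sigma^2$, and let $N$ have the Poisson distribution $\pl$. Let $h$ be a real polynomial of degree at most $D$, where $1\le D\le\sigma^2$. Assume that
\[
\E h(N)=0\quad\text{and}\quad\Big(\frac{216\,\sigma}{\sqrt D}\Big)^{D}\,\E|h(N)|\le\frac{\eta\sigma^2}4 .
\]
Then there are distributions $M_u$ on $\N$, depending smoothly on $u\in[0,1]$ in total variation, such that $P_u=\pl*M_u$ belongs to $\cC_\sigma$ and
\[
\partial_uP_u=(h\pl)*M_u,\qquad\mu(P_1)-\mu(P_0)=\E[Nh(N)].
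\]
\end{lemma}

\begin{proof}
Let $\gamma(w)=e^{-\lambda(w-1)}\E[h(N)w^N]$. If $h$ is the falling factorial of order $l$, this expression equals $(\lambda w)^l$. By linearity, $\gamma$ is a polynomial of degree at most $D$. As $\gamma(1)=0$, we may write $\gamma(w)=\sum_{i=1}^D\gamma_i(w^i-1)$, and we have $\gamma'(1)=\E[Nh(N)]$.

Let $\theta=\sqrt D/\sigma\le1$ and $w_l=e^{\ii l\theta/D}$ for $0\le l\le D$. Then $|\gamma(w_l)|\le e^{D/2}\E|h(N)|$ and $|w_l-w_{l'}|\ge|l-l'|\theta/(2D)$. For $|w|=1$, Lagrange interpolation and $D!\ge(D/e)^D$ give
\[
|\gamma(w)|\le e^{D/2}\,\E|h(N)|\,\Big(\frac{4D}\theta\Big)^D\sum_{l=0}^D\frac1{l!\,(D-l)!}\le\Big(\frac{36}\theta\Big)^D\E|h(N)| .
\]
By Cauchy's estimates and the assumption, $|\gamma_i|\le6^{-D}\eta\sigma^2/4$.

Let $M_u$ be the compound Poisson distribution with L\'evy measure
\[
\nu_u(i)=6^{-i}\eta\sigma^2/4+u\gamma_i,\qquad1\le i\le D .
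\]
We have $0\le\nu_u(i)\le6^{-i}\eta\sigma^2/2$. Since $i^j\le j!\,e^i$, the $j$th cumulant $\sum_ii^j\nu_u(i)$ of $M_u$ lies in $[0,j!\,\eta\sigma^2/2]$. Hence $\lambda\le\kappa_2(P_u)\le\sigma^2$ and $0\le\kappa_j(P_u)\le j!\,\sigma^2$ for $j\ge3$. Thus $P_u\in\cC_\sigma$. The generating function of $M_u$ is that of $M_0$ multiplied by $e^{u\gamma(w)}$, which gives the smoothness and both identities.
\end{proof}

The third lemma is a weighted Bernstein inequality, of a type familiar in potential theory~\cite{st}.

\begin{lemma}\label{lem:bern}
Let $A=\sqrt{2D}$. Let $p$ be a complex polynomial of degree at most $D$ such that $|p(t)|\le e^{t^2/2}$ on $[-A,A]$. Then $|p'(0)|\le(1+o(1))A$ as $D\to\infty$, uniformly in $p$.
\end{lemma}

\begin{proof}
Put $t=A(w+1/w)/2$. For $|w|=1$, we have $t\in[-A,A]$ and $t^2/2=\frac D2(1+\operatorname{Re}w^{-2})$. The function $p(t)\,w^{-D}\exp\{-\frac D2(1+w^{-2})\}$ is holomorphic for $|w|\ge1$, including at infinity. By the maximum principle, its modulus is at most one there. Taking $w=\pm\ii e^\zeta$ with $\operatorname{Re}\zeta\ge0$ and $|\zeta|\le1$, we get
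\[
\log|p(\pm\ii A\sinh\zeta)|\le D\operatorname{Re}\zeta+\tfrac D2\operatorname{Re}(1-e^{-2\zeta})=A^2\operatorname{Re}\zeta+O(D|\zeta|^2).
\]
Hence $|p(v/A)|\le e^{|\operatorname{Im}v|+o(1)}$, locally uniformly in $v\in\mathbb C$. By Montel's theorem, any sequence of such functions of $v$ with $D\to\infty$ has a locally uniformly convergent subsequence. Its limit $f$ is entire, of exponential type at most one, and bounded by one on $\R$. Bernstein's inequality~\cite[Chapter~11]{boas} states that such a function satisfies $|f'|\le1$ on $\R$. This proves the lemma.
\end{proof}

\begin{lemma}\label{lem:const}
(i) The function $\psi_k$ belongs to $\Psi_k$ and has exactly $2k+1$ jumps. Moreover $\rho_k(0,1)=c_k<c_{k+1}$, and $c_k\sim2\sqrt k$ as $k\to\infty$.

(ii) The infimum defining $\rho_k$ may be restricted to step functions, and $\rho_k(1,0)=1$. The function $\rho_k$ is continuous on $[0,\infty)^2$ and satisfies $\rho_k(a,b)\ge a+b$.

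(iii) Let $(a,b)\ne(0,0)$ and $\eta>0$. There are odd continuous functions $f,g$ of polynomial growth such that $h=f+g\in\cH_k$ and
\[
\|f\|_2\le a,\qquad\|g\|_1\le b,\qquad\E[Zh(Z)]\ge(1-\eta)\rho_k(a,b).
\]
\end{lemma}

\begin{proof}
(i) Since $h_k\ne0$ almost everywhere, the derivative of $\|\cdot\|_1$ at $h_k$ in the direction $h$ is $\E[h(Z)\sgn h_k(Z)]$. The first-order condition for the maximum in~\eqref{eq:ck} is then exactly~\eqref{eq:Psi} for $\psi_k$. Any $\psi\in\Psi_k$ satisfies $\|\psi\|_\infty\ge c_k$, by~\eqref{eq:Psi} with $h=h_k$. So $\rho_k(0,1)=c_k$.

The function $\psi_k(x)-x$ is orthogonal to all polynomials of degree at most $2k+2$. It therefore has at least $2k+3$ sign changes. It has the sign of $h_k$ on $(-c_k,c_k)$, apart from the zeros of $h_k$, and a constant sign on each side of this interval. Hence $h_k$ changes sign at least $2k+1$ times, and thus exactly $2k+1$ times. If $c_{k+1}=c_k$, then $h_k$ would also be a maximizer in $\cH_{k+1}$. It would then have $2k+3$ zeros, which is impossible.

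For $h\in\cH_k$, we have $\E[h(Z)e^{\ii tZ}]=p(t)e^{-t^2/2}$, where $\deg p\le2k+1$ and $|p'(0)|=|\E[Zh(Z)]|$. Lemma~\ref{lem:bern} gives $c_k\le(2+o(1))\sqrt k$. Conversely, define $q_\pm$ by~\eqref{eq:qpm} with $r=k$ and the orthonormal Hermite polynomials, which satisfy $xe_j=\sqrt{j+1}\,e_{j+1}+\sqrt j\,e_{j-1}$. Then $h=q_+^2-q_-^2$ belongs to $\cH_k$, $\|h\|_1\le2$ and $\E[Zh(Z)]\sim4\sqrt k$. This gives the matching lower bound.

(ii) Let $\psi$ be odd and square integrable, and suppose that it satisfies~\eqref{eq:Psi}. Approximate it in $L^2$ by odd step functions, chosen bounded by $\|\psi\|_\infty$ when this is finite. The errors in the $k+1$ linear constraints tend to zero. No nonzero element of $\cH_k$ is orthogonal to all odd step functions. These errors can therefore be corrected by a combination of $k+1$ fixed odd step functions, with coefficients tending to zero. This proves the first assertion. Taking $\psi(x)=x$ shows that $\rho_k(1,0)\le1$.

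For $\psi\in\Psi_k$, the identity $\E[Z\psi(Z)]=1$ gives $\|\psi\|_\infty\ge\|\psi\|_2\ge1$. So $\rho_k(a,b)\ge a+b$. As an infimum of linear functions, $\rho_k$ is upper semicontinuous. It is lower semicontinuous because it is homogeneous and nondecreasing in each variable.

(iii) If $a=0$, take $f=0$ and $g=bh_k/\|h_k\|_1$. If $b=0$, take $f(x)=ax$ and $g=0$. Otherwise, equip the Gaussian $L^1$ space with the equivalent norm
\[
\|h\|_*=\inf\{\max(\|f\|_2/a,\|g\|_1/b):h=f+g\}.
\]
Its dual norm is $a\|\psi\|_2+b\|\psi\|_\infty$. By the Hahn--Banach theorem, the functional $h\mapsto\E[Zh(Z)]$ on $\cH_k$ extends with the same norm to a functional given by a bounded $\psi$. The odd part of $\psi$ belongs to $\Psi_k$, so this norm is at least $\rho_k(a,b)$.

Hence there is $h=f+g\in\cH_k$ with $\|f\|_2<a$, $\|g\|_1<b$ and $\E[Zh(Z)]\ge(1-\eta)\rho_k(a,b)$. We may replace $f$ and $g$ by their odd parts. Since both norm inequalities are strict, we may then replace $f$ by a close $L^2$ approximation which is odd, continuous and compactly supported, and set $g=h-f$.
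\end{proof}

\end{document}
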